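# Bounding the Off-line Time of Every Agent in Multi-agent Belief Communication

Claude

*Autonomous unpublished manuscript*

Abbreviated title: Off-line Time of Individual Agents

## Abstract

Agents in a multiply sectioned Bayesian network cannot process evidence while they communicate. Known schedules minimize this *off-line time* for the whole system or on average. We ask how short it can be made for each individual agent. We assume that the hypertree is fixed, that belief transfers have known positive integer durations, and that an agent takes part in one transfer at a time.

Minimizing the longest off-line time of any agent is shown to be NP-hard, even when all durations equal 1. We give an algorithm that comes within a factor $1+\varepsilon$ of the minimum, in time $2^{\mathrm{poly}(1/\varepsilon)}$ times a fixed polynomial. It also meets any attainable set of individual budgets within that factor. The same method yields an efficient approximation scheme for the two-machine flow shop with minimum delays, for which the best ratio known to us was $11/6$.

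A second algorithm, polynomial for each fixed $\varepsilon$, meets any attainable combination of bounds on system, average and individual off-line times, all within a factor $1+\varepsilon$.

## 1 Introduction

A multi-agent multiply sectioned Bayesian network (MSBN) organizes its agents into a hypertree. The agents gather evidence independently. From time to time they restore global consistency by collecting belief towards a root and distributing it back. Xiang [10] observed that an agent must suspend evidence processing from its first belief transfer to its last. For a given root, he derived schedules that minimize the off-line time of the whole system, and others that minimize the average over agents. A distributed construction of the former is given in [11].

A time-critical task, however, is carried out by a particular agent, and what matters to it is that agent's own interruption. This suggests a question that we have not found in the literature. *How short can the longest individual off-line time be made, and can each agent be held to its own budget?*

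Both criteria of [10] split into a collection problem and a distribution problem, each solved by sorting. The new criterion does not split. An agent that is taken off-line early can be compensated by an early return, so the two orders at each node must be chosen together.

At a single node, this choice is the two-machine flow shop with minimum delays. That problem is strongly NP-hard [13]. The best approximation ratio we know for it is $11/6$, due to Karuno and Nagamochi [5]. Ageev [1] obtained $3/2$ when the two operations of each job have equal length. The schemes of Zhang and van de Velde [14] take time exponential in the ratio of the largest delay to the smallest positive operation time. We obtain $1+\varepsilon$ with no such restriction. A tree requires more than this, because an error proportional to the makespan at each node can accumulate along a path. We make the error for each child proportional to that child's own allowance.

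Our method builds on Höhn, Mestre and Wiese [4]. They schedule jobs with arbitrary nondecreasing costs on one machine, at optimal cost, given speed $1+\varepsilon$. From them we take geometric time scales, guessed slots for large jobs, and dynamic programming over logarithmically many scales at a time. We extend these ideas to two coupled orders and then to trees. We also use iterated rounding [6], in the tradition of Shmoys and Tardos [8], and dual approximation [3].

Section 2 defines the model and reduces all schedules to a normal form. Section 3 shows that the known schedules can miss the new optimum by a factor approaching 2, and that exact optimization is NP-hard. Section 4 solves the problem at one node. Section 5 derives the scheme for budgets and for the longest off-line time. Section 6 treats general costs and combined criteria. Section 7 discusses the scope of the results.

Logarithms are to base 2, and $\varepsilon\in(0,1]$ is rational.

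## 2 Off-line Time During Communication

### 2.1 Schedules and criteria

We use the graphical model of [10], but do not assume that communication has a root.

**Model 1 (Communication model)** *The agents are the $n\ge2$ nodes of a tree. A **transfer** from $X$ to a neighbor $Y$ occupies both for a positive integer time $w(X,Y)$. A **schedule** is a finite set of timed transfers in which no agent takes part in two at once.*

*An agent has **heard from** itself, and from every agent joined to it by a chain of completed transfers, each starting no earlier than the previous one ends. A schedule is **complete** if every agent eventually hears from every other.*

A transfer represents one **UpdateBelief** operation. Completeness is needed if evidence at any agent may affect any other. We consider only complete schedules.

**Definition 2 (Off-line times)** *The **off-line interval** of $X$ runs from the start of its first transfer to the end of its last, and has length $\Delta(X)$. The **absolute off-line time** $\Delta_{abs}$ is the length of the whole schedule. The **average** and **longest** off-line times are*
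$$\Delta_{ave}=\frac1n\sum_X\Delta(X),\qquad \Delta_{max}=\max_X\Delta(X).$$

### 2.2 Tight schedules

Choose a root $R$, and give each non-leaf node a collection order and a distribution order of its children. For a child $X$ of $Y$, write $a(X)=w(X,Y)$ and $b(X)=w(Y,X)$. Define:

- $A(X)$, the sum of $a$ over $X$ and the siblings collected *after* it;
- $B(X)$, the sum of $b$ over $X$ and the siblings served *before* it in distribution;
- $a^+(Y)$ and $b^+(Y)$, the sums of $a$ and $b$ over all children of $Y$.

**Definition 3 (Tight schedule)** *Let $P(R)=Q(R)=0$. For a child $X$ of $Y$, let*
$$P(X)=P(Y)+A(X),\qquad Q(X)=Q(Y)+B(X).$$
*In the **tight schedule** for the chosen root and orders, the transfer from $X$ to $Y$ starts at time $-P(X)$, and the transfer from $Y$ to $X$ ends at time $Q(X)$.*

This is an execution of **CommunicateBelief** that turns from collection to distribution at time 0. Collection is as late as possible, as in the duality construction of [10], and distribution is as early as possible. Agent $Y$ is off-line from $-\lambda(Y)$ to $\rho(Y)$, where
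$$\lambda(Y)=P(Y)+a^+(Y),\qquad \rho(Y)=Q(Y)+b^+(Y).$$

**Example 4** Take the complete binary tree of depth 3 with unit weights. All tight schedules for its natural root have the same $\Delta_{abs}=12$ and the same $\Delta_{ave}$. If every distribution order reverses the collection order, some leaf is off-line for 12 units. If the two orders coincide, then $\Delta_{max}=10$.

Xiang and Jensen [12] note that asynchronous propagation in a tree corresponds to rooted propagation. We need a timed version of this fact.

**Proposition 5 (Normal form)** *For every complete schedule there is a tight schedule, shifted in time, in which each agent's off-line interval is contained in its original one. If the original is a collection and distribution with a given root, the tight schedule has the same root.*

Proof:

Call a transfer from $U$ to $V$ *full* if, when it starts, $U$ has heard from every agent on its side of the link. If $V$ has heard from all those agents by time $t$, then the last transfer from $U$ to $V$ completed by $t$ is full. Hence a first full transfer $\langle U,V\rangle$ exists in each direction of each link. The same observation shows that
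$$\langle U,V\rangle\text{ precedes }\langle V,V'\rangle\quad\text{for every neighbor }V'\ne U\text{ of }V.\tag{1}$$

Orient each link from $U$ to $V$ if $\langle U,V\rangle$ precedes $\langle V,U\rangle$. Suppose $U$ had outgoing links to both $V$ and $V'$. Then each of
$$\langle U,V\rangle,\ \langle V,U\rangle,\ \langle U,V'\rangle,\ \langle V',U\rangle,\ \langle U,V\rangle$$
would precede the next, which is impossible. Thus all links point towards one node $R$. For a collection and distribution, $R$ is its root.

Use the orders in which the first full transfers occur, and let time 0 be the end of the last $\langle X,R\rangle$. By (1) and the orientation, every $\langle R,X\rangle$ starts at or after time 0.

We claim that, for each child $X$ of each node $Y$, the transfer $\langle X,Y\rangle$ starts by $-P(X)$ and $\langle Y,X\rangle$ ends no earlier than $Q(X)$. By induction on depth and (1), all these transfers into $Y$ end by $-P(Y)$, and all those out of $Y$ start no earlier than $Q(Y)$. They do not overlap, so the claim follows. The original interval of $Y$ therefore contains $[-\lambda(Y),\rho(Y)]$. □

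It thus suffices to optimize over tight schedules. Our algorithms take a root as given. When the root is free, they try all $n$ choices.

## 3 Difficulty of Minimizing the Longest Off-line Time

We first measure how well the absolute criterion protects individual agents.

**Proposition 6 (Factor two)** *For a given root, every schedule with minimal $\Delta_{abs}$ has $\Delta_{max}$ at most twice the minimum. The factor cannot be lowered, even with unit weights and the best choice among such schedules.*

Proof:

Every schedule has $\Delta_{max}\le\Delta_{abs}$. Every tight schedule has $\Delta_{abs}=\max\lambda+\max\rho\le2\Delta_{max}$. This gives the upper bound.

Take the complete $k$-ary tree of depth $k\ge2$. Attach a new leaf to every node of depth $k$ except one, $Z$. Exactly one node of depth $k$ has $P=k^2$, and the others have less. Hence $\max\lambda=k^2$ if that node is $Z$, and $\max\lambda=k^2+1$ otherwise. The same holds for $Q$ and $\rho$. Minimal $\Delta_{abs}$ therefore forces $\Delta(Z)=2k^2$.

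If instead the two orders coincide at each node, then $A+B=k+1$ throughout the $k$-ary part, and $\Delta_{max}\le k(k+1)+2k$. The ratio $2k/(k+3)$ tends to 2. □

For a node $Z$ in the subtree of $Y$, put $\Delta_Y(Z)=\Delta(Z)-P(Y)-Q(Y)$. This depends only on the orders within the subtree. Let $M(Y)$ be the minimum of $\max_Z\Delta_Y(Z)$ over those orders. Then $M=0$ at leaves, and otherwise
$$M(Y)=\max\Big\{a^+(Y)+b^+(Y),\ \min_{\text{orders at }Y}\ \max_{\text{children }X}\big(A(X)+B(X)+M(X)\big)\Big\}.\tag{2}$$

We use the following result of Yu, Hoogeveen and Lenstra [13]. Given nonnegative integers $l_1,\dots,l_m,e$ with $\sum_j l_j+m(m+1)=me$, it is strongly NP-complete to decide whether permutations $\sigma,\tau$ of $\{1,\dots,m\}$ exist with $l_j+\sigma(j)+\tau(j)=e$ for all $j$.

**Theorem 7 (Hardness)** *Deciding whether some schedule has $\Delta_{max}$ at most a given bound is NP-complete, even with unit weights, whether the root is given or free. Hence there is no fully polynomial approximation scheme unless P = NP.*

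Proof:

Membership in NP follows from Proposition 5. Given an instance of the problem above, let
$$e^*=\min_{\sigma,\tau}\max_j\big(l_j+\sigma(j)+\tau(j)\big).$$
By the sum condition, the instance is positive exactly when $e^*\le e$.

With unit weights, Equation 2 shows that placing a new parent above a subtree increases $M$ by 2. It also shows that a node with two children of value 2 has value 5. So every integer $v\ge4$ is the value of a tree with $O(v)$ nodes.

Build a node $H$ whose $j$th child has value $l_j+2m+2$. Then $M(H)=e^*+2m+2$. Join two copies of this tree under a new node $O$. With root $O$, the optimum is $M(H)+3$. With any other root, one copy of $H$ has depth at least 2 and retains its subtree, so $\Delta_{max}\ge M(H)+4$. The optimum is therefore $e^*+2m+5$ in both versions.

The optimum is an integer below $2n$, so a fully polynomial scheme would compute it exactly. □

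## 4 Ordering the Children of One Node

Regard the children of a node as *jobs* $j=1,\dots,m$ with positive integer sizes $a_j,b_j$. Let $\pi$ be a pair of orders of the jobs. Write $A_j(\pi)$ for the total $a$-size up to and including $j$ in the first order. Write $B_j(\pi)$ for the total $b$-size up to and including $j$ in the second. The first order is the collection order read backwards.

### 4.1 Packing with costs

Suppose there are $K$ bins, and bin $k$ has a rational capacity $\gamma_k\in[0,1]^2$. Placing job $j$ in bin $k$ uses a nonnegative rational vector $z_{jk}$, and incurs a nonnegative rational or infinite cost. An assignment of all jobs *fits* if it respects all capacities.

**Lemma 8 (Packing)** *Let $h\ge2$ be an integer. In time $2^{O(Kh\log h)}$ times a polynomial in the input size, one can do one of the following:*

1. *find an assignment that exceeds each capacity by at most $6/h$ in each coordinate, and costs no more than any assignment that fits;*
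2. *report correctly that no assignment of finite cost fits.*

Proof:

Discard pairs $(j,k)$ of infinite cost, and those for which $z_{jk}$ exceeds $\gamma_k$ in some coordinate. Call $j$ *large* for $k$ if a coordinate of $z_{jk}$ exceeds $1/h$, and *small* otherwise. The *type* of a large job is $z_{jk}$ rounded down to multiples of $1/h^2$.

An assignment that fits has at most $2h$ large jobs per bin. Enumerate a multiset of at most $2h$ types for every bin. There are $2^{O(Kh\log h)}$ choices. For each, minimize the cost over variables $\xi_{jk}\ge0$ subject to these rows:

- (i) For each job $j$, $\sum_k\xi_{jk}=1$.
- (ii) For each bin and type, the variables of large jobs of that type sum to the chosen multiplicity.
- (iii) For each bin and coordinate, the load of small jobs is at most the capacity minus the sum of the chosen types.

Every finite-cost assignment that fits is feasible for one of these linear programs.

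Round each feasible program as follows. Take an optimal vertex and fix every variable equal to 0 or 1. Delete any row (iii) having at most four unfixed variables. Solve the remaining program and repeat. The cost never increases.

Suppose the process stalls with $N>0$ variables, all fractional, and with at least five in each remaining row (iii). Ignore rows with no variable. Rows (i) and (ii) have integer right sides, so each has at least two variables. Let each variable give $1/2$ to its row (i). Let it also give $1/2$ to its row (ii) if it is large, or $1/4$ to each of its remaining rows (iii) if it is small. Rows (i) and (ii) receive at least 1 each, and rows (iii) at least $5/4$.

A vertex with $N$ positive variables needs at least $N$ rows, so no row (iii) remains. But rows (i) and (ii) alone form a bipartite incidence system, which is totally unimodular. The vertex is then integral, a contradiction.

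Deleting a row permits an excess of at most $4/h$. Rounding the types adds at most $2h/h^2=2/h$. Return the cheapest assignment found, or report failure if no program was feasible. □

### 4.2 Assigning pairs of due dates

Fix an integer $q\ge2$. From now on, a *bin* is a triple $k=(s,u,v)$ of integers with $0\le s\le S$ and $1\le u,v\le q$. It has *scale* $s$ and *due dates*
$$\alpha_k=u2^s/q,\qquad \beta_k=v2^s/q.$$

An assignment of jobs to bins is *$\mu$-feasible* if two conditions hold for every $t>0$. The jobs in bins with $\alpha_k\le t$ have total $a$-size at most $\mu t$, and those in bins with $\beta_k\le t$ have total $b$-size at most $\mu t$. It suffices to check values $t$ that are due dates. Sorting by due dates then gives orders in which each job $j$, placed in bin $k$, satisfies
$$A_j\le\mu\alpha_k,\qquad B_j\le\mu\beta_k.\tag{3}$$

**Lemma 9 (Due dates)** *Suppose a cost is listed for every job and bin, and each job has finite cost only within $L$ consecutive scales. In time $2^{O((L+\log q)q^6\log q)}$ times a polynomial in the input size, one can do one of the following:*

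1. *find a $(1+65/q)$-feasible assignment that costs no more than any $(1+1/q)$-feasible one;*
2. *report correctly that no $(1+1/q)$-feasible assignment has finite cost.*

Proof:

We may assume that every job has a bin of finite cost. Let $h=q^4$ and $\ell=\max(L,\lceil4\log q\rceil)$. Cut the scales into consecutive *blocks* of length $\ell$. *Group* $g$ consists of the jobs whose lowest finite-cost scale lies in block $g$. It uses only the at most $2\ell q^2$ bins of blocks $g$ and $g+1$. Each bin is used by at most two groups.

A *unit* of a bin of scale $s$ is $2^{s+1}/h$. A *profile* for a group gives each of its bins an $a$-capacity and a $b$-capacity, each a whole number of units from 0 to $h$. For every group and profile, apply Lemma 8, dividing sizes and capacities at scale $s$ by $2^{s+1}$. Record the resulting cost, or $\infty$ on failure. Each recorded assignment exceeds each capacity by at most six units.

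We state two estimates for $a$ and $\alpha$. They hold equally for $b$ and $\beta$. A bin with $\alpha_k\le t$ has $2^s\le qt$. Counting one unit for each such bin and each group using it gives at most
$$2q^2\sum_{2^s\le qt}\frac{2^{s+1}}h\le\frac{8t}q.\tag{4}$$
Call a bin *old at $t$* if $2^s\le t/q^3$. Under any profiles, the total $a$-capacity of old bins is at most
$$2q^2\sum_{2^s\le t/q^3}2^{s+1}\le\frac{8t}q.\tag{5}$$

Call a choice of profiles for all groups *admissible* if the following holds for each due date $t$, and likewise for $b$ and $\beta$. The bins that have $\alpha_k\le t$ and are not old at $t$ have total $a$-capacity at most $(1+9/q)t$.

Such bins satisfy $t/q^3<2^s\le qt$. They lie in at most two consecutive blocks, so each condition involves at most three consecutive groups. A shortest-path computation, whose states are pairs of consecutive profiles, therefore finds an admissible choice of least recorded cost. Output the union of its assignments, or report failure if that cost is infinite.

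*Feasibility.* The $a$-load due by $t$ is bounded by the admissible capacity, the old capacity and the packing excess. By (4) and (5), it is at most
$$(1+9/q)t+8t/q+48t/q=(1+65/q)t.$$
The same holds for the $b$-load.

*Cost.* Take any $(1+1/q)$-feasible assignment of finite cost. Each load in a bin of scale $s$ is at most $2^{s+1}$, which is $h$ units. Round each group's loads up to whole units. By (4), the resulting profiles are admissible. The assignment fits them, so by Lemma 8 their recorded cost is at most its cost.

*Time.* A group has at most $(h+1)^{4\ell q^2}$ profiles. Each call of Lemma 8 takes time $2^{O(\ell q^2h\log h)}$ times a polynomial. □

### 4.3 Deadlines and general costs

From here on, when the accuracy is $\varepsilon$, we take $q=\lceil100/\varepsilon\rceil$. Write $E(\varepsilon)=2^{O(\varepsilon^{-6}\log^2(2/\varepsilon))}$.

**Lemma 10 (Deadlines)** *Let integers $d_j$ be given. In time $E(\varepsilon)$ times a fixed polynomial, one can find orders with $A_j+B_j\le(1+\varepsilon)d_j$ for all $j$, or report correctly that no orders have $A_j+B_j\le d_j$ for all $j$.*

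Proof:

Report failure if some $d_j<a_j+b_j$. Otherwise give job $j$ cost 0 in the bins of scale $s=\lceil\log d_j\rceil$ that satisfy $\alpha_k+\beta_k\le(1+4/q)d_j$. Give it infinite cost elsewhere. Apply Lemma 9 with $L=1$.

Suppose some orders meet the deadlines. Round their $A_j$ and $B_j$ up to multiples of $2^s/q$. Since $2^s<2d_j$, this gives a 1-feasible assignment of cost 0. So a report of failure is correct.

Conversely, by (3), a returned assignment of cost 0 gives
$$A_j+B_j\le(1+65/q)(1+4/q)d_j\le(1+\varepsilon)d_j.\qquad □$$

A *cost function* maps pairs of nonnegative integers to nonnegative rationals or $\infty$. It is *nondecreasing* if it is so in each argument.

**Lemma 11 (Costs)** *Fix $\varepsilon$, and let cost functions $g_j$ be given by evaluation. In polynomial time one can find orders and nonnegative integer labels $(x_j,y_j)$ such that*
$$A_j\le x_j+\varepsilon(x_j+y_j),\qquad B_j\le y_j+\varepsilon(x_j+y_j),\tag{6}$$
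*and such that, for all orders $\pi$ and all nondecreasing functions $G_j\ge g_j$,*
$$\sum_jg_j(x_j,y_j)\le\sum_jG_j\big(A_j(\pi),B_j(\pi)\big).\tag{7}$$
*All labels and evaluation points have coordinates at most $4qm\sum_j(a_j+b_j)$.*

Proof:

Let $\omega_j=qm(a_j+b_j)$. Give bin $k=(s,u,v)$ the label
$$(x,y)=\big(\lceil\alpha_k-2^s/q\rceil,\ \lceil\beta_k-2^s/q\rceil\big).$$
Job $j$ has cost $g_j(x,y)$ in this bin if $a_j+b_j\le2^s<4\omega_j$ and $u+v>q/2$. Otherwise its cost is infinite. Apply Lemma 9 with $L=O(\log(qm))$. This takes polynomial time for fixed $\varepsilon$.

Consider any orders $\pi$. Put
$$A'_j=\min(A_j(\pi),\omega_j),\qquad B'_j=\min(B_j(\pi),\omega_j).$$
The jobs with $A_j(\pi)\le t$ have total $a$-size at most $t$. Those with $\omega_j\le t$ have total $a$-size at most $m\cdot t/(qm)=t/q$. Hence the jobs with $A'_j\le t$ have total $a$-size at most $(1+1/q)t$. The same holds for $b$.

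Assign $j$ to scale $s=\lceil\log(A'_j+B'_j)\rceil$, with due dates obtained by rounding $A'_j$ and $B'_j$ up to multiples of $2^s/q$. This bin meets both restrictions above. Its label is at most $(A'_j,B'_j)$ in each coordinate, because these are integers. We have thus found a $(1+1/q)$-feasible assignment whose cost is at most the right side of (7).

If Lemma 9 returns an assignment of finite cost, its labels therefore satisfy (7). Since $u+v>q/2$, each label used has $x+y\ge(1/2-2/q)2^s\ge2^s/3$. By (3),
$$A_j\le(1+65/q)\big(x+3(x+y)/q\big)\le x+\varepsilon(x+y),$$
and similarly for $B_j$.

Otherwise the right side of (7) is always infinite. Return any orders, with labels $(A_j,B_j)$. □

## 5 Schedules with Nearly Minimal Longest Off-line Time

Give each agent $X$ a nonnegative integer *budget* $D(X)$. Algorithm 12 computes a number $\kappa(Y)$ for each node. It estimates how much delay the subtree of $Y$ can absorb from above.

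**Algorithm 12 (Order arrangement under budgets)**

*Input:* A rooted weighted tree, the budgets, and $\varepsilon$.

*Output:* Two orders at each non-leaf node, and an integer $\kappa(Y)$ at each node.

begin

1. For each leaf $Y$, set $\kappa(Y):=D(Y)$.
2. For each non-leaf $Y$, after its children $X_1,\dots,X_m$ have been processed, do:
   - Set $W:=a^+(Y)+b^+(Y)$.
   - Set $z_0:=\min(D(Y),\kappa(X_1),\dots,\kappa(X_m))-W$ and $z_1:=D(Y)-W$.
   - Call an integer $z$ *accepted* if Lemma 10 returns orders for the deadlines $d_j=\kappa(X_j)-z$.
   - By bisection, find an accepted $z\in[z_0,z_1]$ such that $z=z_1$ or $z+1$ is not accepted.
   - Set $\kappa(Y):=z$, and keep the orders returned for $z$.

end

The value $z_0$ is accepted, since all orders have $A_j+B_j\le W$. The bisection is therefore well defined. It does not require acceptance to be monotone.

**Theorem 13 (Individual off-line times)** *In Model 1, with the root given or free, each of the following can be done in time $E(\varepsilon)$ times a fixed polynomial in the input size.*

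1. *Find a schedule with $\Delta(X)\le(1+\varepsilon)D(X)$ for every agent, or report correctly that no schedule meets all budgets.*
2. *Find a schedule whose $\Delta_{max}$ is at most $1+\varepsilon$ times the minimum.*

Proof:

Fix the root $R$. Let $\theta(Y)$ be the largest integer for which some orders in the subtree of $Y$ give $\Delta_Y(Z)\le D(Z)-\theta(Y)$ for every $Z$ in that subtree. We show by induction that the output of Algorithm 12 satisfies
$$\kappa(Y)\ge\theta(Y),\qquad \Delta_Y(Z)\le(1+\varepsilon)\big(D(Z)-\kappa(Y)\big)\tag{8}$$
for all such $Z$. Both statements are immediate at leaves.

At a non-leaf $Y$, we have $\theta(Y)\le z_1$. Orders attaining $\theta(Y)$ satisfy
$$A_j+B_j+\theta(Y)\le\theta(X_j)\le\kappa(X_j).$$
So every $z\le\theta(Y)$ is accepted, and the bisection returns $\kappa(Y)\ge\theta(Y)$.

For $Z=Y$, the second statement follows from $W\le D(Y)-\kappa(Y)$. For $Z$ in the subtree of $X_j$,
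$$\begin{aligned}\Delta_Y(Z)&=A_j+B_j+\Delta_{X_j}(Z)\\&\le(1+\varepsilon)\big(\kappa(X_j)-\kappa(Y)\big)+(1+\varepsilon)\big(D(Z)-\kappa(X_j)\big)\\&=(1+\varepsilon)\big(D(Z)-\kappa(Y)\big).\end{aligned}$$
This proves (8).

If $\kappa(R)\ge0$, the output meets part 1. Otherwise $\theta(R)<0$, and no tight schedule with root $R$ meets the budgets. For part 2, take all budgets to be 0. Then $-\theta(R)$ is the minimal $\Delta_{max}$ for this root, and (8) gives the bound. Proposition 5 extends both conclusions to all complete schedules.

Every $\kappa$ lies between minus the total weight and the largest budget. Hence there are polynomially many calls of Lemma 10. □

In the two-machine flow shop with minimum delays, job $j$ runs for time $a_j$ on the first machine. It then waits at least $l_j$, and runs for time $b_j$ on the second. The two machines may use different sequences.

**Corollary 14 (Flow shop with delays)** *For positive integer operation times and nonnegative integer delays, the minimum makespan can be approximated within $1+\varepsilon$ in time $E(\varepsilon)$ times a fixed polynomial.*

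Proof:

Let the first order be the sequence on the first machine, and the second order the reverse of the sequence on the second. Packing the first machine to the left and the second to the right shows that the least makespan for these sequences is $\max_j(A_j+l_j+B_j)$.

Apply Lemma 10 with $d_j=C-l_j$. Every integer $C$ at least the optimum is accepted, so bisection finds an accepted $C$ no larger than the optimum. Its orders have makespan at most $(1+\varepsilon)C$. □

## 6 Schedules under Combined Criteria

Xiang [10, Example 32] showed that his two criteria can conflict. To balance them against each other and against individual budgets, we let each agent put a price on the two ends of its off-line interval.

**Theorem 15 (General costs)** *Fix $\varepsilon$. In Model 1, let each agent $X$ have a nondecreasing cost function $f_X$ that can be evaluated in polynomial time. With the root given or free, one can find in polynomial time a tight schedule and nonnegative integers $x_X,y_X$ such that*
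$$\sum_Xf_X(x_X,y_X)\le\min_{\text{tight schedules}}\ \sum_Xf_X\big(\lambda(X),\rho(X)\big),$$
*and the schedule found satisfies, for every agent,*
$$\lambda(X)\le x_X+\varepsilon(x_X+y_X),\qquad \rho(X)\le y_X+\varepsilon(x_X+y_X).$$

We call $[-x_X,y_X]$ the *nominal interval* of $X$. Thus the nominal intervals cost no more than the optimum, and each real interval overruns its nominal one by at most a fraction $\varepsilon$ of the nominal length at either end.

Proof:

Fix the root $R$. Let $\eta=\varepsilon/3$ and $\delta=\eta/(2n)$, so that $(1+\delta)^n\le1+\eta$. Let $\Gamma$ consist of 0 and the integers $\lceil(1+\delta)^i\rceil$ for $i\ge0$. For an integer $z\ge0$, let $[z]$ be the largest member of $\Gamma$ not exceeding $z$. Then $z\le(1+\delta)[z]$.

Let $F_Y(x,y)$ be the least cost of the subtree of $Y$ when $P(Y)$ and $Q(Y)$ are replaced by $x$ and $y$. This function is nondecreasing. If $Y$ has children $X_j$, then
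$$F_Y(x,y)=f_Y\big(x+a^+(Y),y+b^+(Y)\big)+\min_\pi\sum_jF_{X_j}\big(x+A_j(\pi),y+B_j(\pi)\big).$$
At a leaf the sum is empty.

For $x,y\in\Gamma$, we define $\Phi_Y(x,y)$ recursively. Apply Lemma 11, with accuracy $\eta$, to the functions
$$g_j(x',y')=\Phi_{X_j}\big([x+x'],[y+y']\big).$$
Store the returned orders and labels, and set
$$\Phi_Y(x,y)=f_Y\big(x+a^+(Y),y+b^+(Y)\big)+\sum_jg_j(x_j,y_j).$$

*Time.* Compute $\Phi_R(0,0)$, storing each value when it is first needed. By the last statement of Lemma 11, all arguments are $O(n^2/\varepsilon)$ times the total weight. Only polynomially many members of $\Gamma$ lie in this range. Each value of $\Phi$ is a sum of at most $n$ values of the $f_X$, so it has polynomial length.

*Cost.* We have $\Phi_Y\le F_Y$ by induction. Indeed, $G_j(x',y')=F_{X_j}(x+x',y+y')$ is nondecreasing and at least $g_j$, so (7) applies.

Follow the stored choices down from the state $(0,0)$ at $R$. Each node $Y$ receives a state $(x,y)$ and its orders. Set $(x_Y,y_Y)=(x+a^+(Y),y+b^+(Y))$. These pairs have total cost $\Phi_R(0,0)\le F_R(0,0)$.

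*Accuracy.* We claim that a node $Y$ of depth $d$ with state $(x,y)$ satisfies
$$P(Y)\le(1+\delta)^d\big(x+\eta(x+y)\big),\qquad Q(Y)\le(1+\delta)^d\big(y+\eta(x+y)\big).$$
This holds at the root. For a child $X_j$, adding (6) gives the same inequalities with $(x+x_j,y+y_j)$ in place of $(x,y)$. Rounding both coordinates down into $\Gamma$ costs one more factor $1+\delta$. The claim follows, and hence
$$\lambda(Y)\le(1+\eta)\big(x_Y+\eta(x_Y+y_Y)\big)\le x_Y+\varepsilon(x_Y+y_Y).$$
The bound on $\rho(Y)$ is symmetric. When the root is free, keep the root of least nominal cost. □

**Corollary 16 (Combined and other criteria)** *In Model 1, with the root given or free, the following can be done in polynomial time for each fixed $\varepsilon$.*

1. *Suppose some schedule has $\Delta_{abs}\le T$, $\Delta_{ave}\le U$, and $\Delta(X)\le D(X)$ for all $X$, where these bounds are given. Find one schedule that meets all of them within a factor $1+\varepsilon$.*
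2. *For a fixed positive integer $p$ and given rationals $c_X\ge0$, minimize $\sum_Xc_X\Delta(X)^p$ within $1+\varepsilon$.*
3. *For any given $k\le n$, minimize the $k$th largest off-line time within $1+\varepsilon$.*

Proof:

By Proposition 5, we need compare only with tight schedules. Apply Theorem 15 with accuracy $\varepsilon'$. Its output has $\Delta(X)\le(1+2\varepsilon')(x_X+y_X)$.

(1) Let $\varepsilon'=\varepsilon/3$. For each $i=0,\dots,\lceil1/\varepsilon'\rceil$, put $T_1=i\varepsilon'T$ and $T_2=(1+\varepsilon')T-T_1$. Let $f_X(x,y)=x+y$ if
$$x\le T_1,\qquad y\le T_2,\qquad x+y\le\min(D(X),T),$$
and let it be infinite otherwise.

The assumed schedule has $\max\lambda+\max\rho\le T$. For the least $i$ with $T_1\ge\max\lambda$, it therefore has cost at most $nU$. So the run of least nominal cost has cost at most $nU$. Its schedule meets the average and the budgets within $1+2\varepsilon'$. It also has $\Delta_{abs}\le T_1+T_2+2\varepsilon'T=(1+\varepsilon)T$.

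(2) Use $f_X(x,y)=c_X(x+y)^p$, with $(1+2\varepsilon')^p\le1+\varepsilon$.

(3) Let $\varepsilon'=\varepsilon/2$. For an integer $t$, let $f_X(x,y)$ be 1 if $x+y>t$, and 0 otherwise. Accept $t$ if the nominal cost is below $k$. Every $t$ at least the optimum is accepted, so bisection finds an accepted $t$ no larger than the optimum. In its schedule, fewer than $k$ agents are off-line for longer than $(1+\varepsilon)t$. □

## 7 Discussion

### 7.1 Duality and individual agents

Collection is distribution run backwards [10]. With unit weights, each phase on its own is broadcasting in a tree, which is solved exactly in [9]. When the weights are symmetric, reversing one optimal phase gives the other. That construction makes the first agent to go off-line the last to return. Example 4 and Proposition 6 show what this can cost, and Theorem 7 shows that the best compensation is hard to find.

### 7.2 Scope of the results

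The algorithms settle polynomial-time approximability, but their dependence on $\varepsilon$ is far too large for direct use. In practice, Proposition 6 gives a factor 2 at the cost of sorting. Our schedules are computed centrally, for a fixed hypertree with known durations.

The exponent of the running time is independent of $\varepsilon$ in Theorem 13, but not in Theorem 15. We do not know whether that dependence can be removed. Nor do we treat all symmetric norms of the off-line times, as has been done for load balancing [2]. Finally, we have kept the requirement of [10] that an agent suspend evidence processing between its transfers. Propagation methods that store messages separately, such as that of Shafer and Shenoy [7], can relax it. For such methods, $\Delta(X)$ measures how long agent $X$ must remain engaged in one communication.

## References

[1] A.A. Ageev. A 3/2-approximation for the proportionate two-machine flow shop scheduling with minimum delays. *Lecture Notes in Computer Science*, 4927:55–66, 2008.

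[2] D. Chakrabarty and C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. In *Proc. 51st ACM Symposium on Theory of Computing*, 2019.

[3] D.S. Hochbaum and D.B. Shmoys. Using dual approximation algorithms for scheduling problems: theoretical and practical results. *Journal of the ACM*, 34(1):144–162, 1987.

[4] W. Höhn, J. Mestre, and A. Wiese. How unsplittable-flow-covering helps scheduling with job-dependent cost functions. arXiv:1403.1376, 2014.

[5] Y. Karuno and H. Nagamochi. A better approximation for the two-machine flowshop scheduling problem with time lags. In *Proc. 14th International Symposium on Algorithms and Computation*, 2003.

[6] L.C. Lau, R. Ravi, and M. Singh. *Iterative Methods in Combinatorial Optimization*. Cambridge University Press, 2011.

[7] G. Shafer and P.P. Shenoy. Probability propagation. *Annals of Mathematics and Artificial Intelligence*, 2:327–351, 1990.

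[8] D.B. Shmoys and É. Tardos. An approximation algorithm for the generalized assignment problem. *Mathematical Programming*, 62:461–474, 1993.

[9] P.J. Slater, E.J. Cockayne, and S.T. Hedetniemi. Information dissemination in trees. *SIAM Journal on Computing*, 10(4):692–701, 1981.

[10] Y. Xiang. A probabilistic framework for multi-agent distributed interpretation and optimization of communication. Manuscript, University of Regina, 1994.

[11] Y. Xiang. Distributed scheduling of multiagent communication. In *Proc. First International Conference on Multiagent Systems*, 1995.

[12] Y. Xiang and F.V. Jensen. Inference in multiply sectioned Bayesian networks with extended Shafer-Shenoy and lazy propagation. In *Proc. 15th Conference on Uncertainty in Artificial Intelligence*, 1999. arXiv:1301.6749.

[13] W. Yu, H. Hoogeveen, and J.K. Lenstra. Minimizing makespan in a two-machine flow shop with delays and unit-time operations is NP-hard. *Journal of Scheduling*, 7:333–348, 2004.

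[14] X. Zhang and S. van de Velde. Polynomial-time approximation schemes for scheduling problems with time lags. *Journal of Scheduling*, 13(5):553–559, 2010.
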